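# Dimension-Free Linear Convergence of Decentralized Symmetric ADMM via Smoothed Metric Subregularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence of decentralized ADMM on nonsmooth problems is usually derived from metric subregularity of the KKT mapping. The modulus is unknown, so such results give no explicit bound on communication. We prove that, after a Gaussian perturbation of the data, metric subregularity holds with a modulus that does not depend on the dimension. The theorem covers generalized linear problems with proportionally many samples and features and a solution of bounded scale. It allows arbitrary convex losses when the regularizer is separable and strongly convex, and arbitrary separable regularizers when the losses are smooth, subject to a mild nondegeneracy condition. No piecewise linear-quadratic structure is needed. As a consequence, double-communication symmetric ADMM solves smoothed SVM and Lasso problems in $O(\log(1/\varepsilon))$ rounds on every connected graph, uniformly in the dimension and for all $\varepsilon$. The modulus is exponential in the inverse variance of the noise, and we show that this is unavoidable.

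## 1 Introduction

When agents train a model over a network, the main cost is often the number of communication rounds. For smooth, strongly convex objectives, this number is logarithmic in the accuracy and independent of the dimension. Many standard models are nonsmooth, including hinge-loss classification and quantile regression. For them, the theory gives two very different answers.

The first is pessimistic. Arjevani and Shamir (2015) show that a broad class of methods needs $\Omega(\varepsilon^{-1/2})$ rounds in high dimension, already for an absolute loss with a ridge penalty.

The second is optimistic. Huang et al. (2026) introduce DS-ADMM, a symmetric ADMM with two rounds per iteration, and report fast convergence on SVM and Lasso. They prove an eventual linear rate under metric subregularity, which holds for piecewise linear-quadratic (PLQ) problems. However, neither the modulus nor the start of the linear phase is bounded. The hard instances above are PLQ too, so this condition cannot separate easy data from hard data.

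This paper asks which answer describes typical data. We use smoothed analysis: an adversary chooses the instance, Gaussian noise is added to the data, and the perturbed instance must be solved. We obtain the following results.

- We prove a dimension-free KKT error bound for general convex losses and separable regularizers (Theorem 1). The functions may have infinitely many kinks.
- For SVM and Lasso, we show that it suffices to perturb the features (Theorem 2).
- We deduce that DS-ADMM converges at a dimension-free linear rate from its first iteration, on every connected graph and for every partition of the data (Theorem 3).
- We show that the exponential dependence on the noise level in Theorem 1 is sharp (Theorem 4).

The main step is to show that a fixed fraction of the $d$ directions at the solution is not constrained by any kink. General position only says that at most $d$ kinks are active. We obtain the stronger statement by writing the law of the solution as a mixture with determinantal weights and releasing active kinks one at a time.

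### 1.1 Related Work

**Error Bounds.** Polyhedral error bounds go back to Hoffman (1952) and Robinson (1981). They give linear rates for SVM (Wang and Lin, 2014) and for ADMM (Yuan et al., 2020), with instance-dependent constants. Li and Li (2026) relate primal, dual and KKT error bounds. Díaz et al. (2026) and Chaudhry et al. (2026) obtain sharper instance-dependent constants after identification of the active set. Our bound is uniform in the dimension and does not wait for identification.

**Random and Smoothed Data.** Smoothed analysis is due to Spielman and Teng (2004). For first-order methods, Anagnostides and Sandholm (2024) treat smoothed matrix games and Xiong (2025) treats random linear programs. Their bounds are polynomial in the dimension.

The closest work concerns the Lasso with a centered Gaussian design (Bayati and Montanari, 2012; Celentano et al., 2023). From it we take the plan of counting nearly active coordinates and then bounding a restricted singular value. There the count comes from state evolution or Gaussian comparison. Our count holds for every design of bounded norm and for general convex functions.

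**Tools.** Computing the law of an optimizer through its KKT equations is a known device (Chaudhuri et al., 2011; Zhou, 2014). Lemma 1 is the Hardy–Littlewood covering argument. The Gaussian test vector in Lemma 6 follows Sankar et al. (2006). The descent inequality in Appendix E is the standard one for symmetric ADMM (He et al., 2016). To our knowledge, the release argument of Lemma 4 and the resulting error bound are new.

## 2 Preliminaries

### 2.1 Problem Setup

Let $A\in\mathbb R^{N\times d}$ have rows $a_j^\top$. We consider

$$\min_{x\in\mathbb R^d}\ \sum_{j=1}^N\ell_j(a_j^\top x+b_j)+g(x),\qquad g(x)=\sum_{k=1}^d h_k(x_k)-c^\top x,\tag{1}$$

where $\ell_j$ and $h_k$ are closed proper convex functions on $\mathbb R$. Define

$$\Gamma=\{w=(x,p,z,\alpha):\ p_k\in\partial h_k(x_k),\ \alpha_j\in\partial\ell_j(z_j)\text{ for all }j,k\},$$

$$\Phi(w)=(z-Ax,\ p+A^\top\alpha),\qquad \operatorname{res}(w)=\|\Phi(w)-(b,c)\|.$$

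A *KKT point* is a point of $\Gamma$ with zero residual. Coordinates are of order one in our scaling, so $\sqrt d$ is the natural unit of length.

**Definition 1.** A KKT point $w^*$ has *modulus* $\kappa\ge1$ if

$$\min\{\|w-w^*\|,\sqrt d\}\le\kappa\operatorname{res}(w)\qquad\text{for all }w\in\Gamma.\tag{2}$$

This implies uniqueness of $w^*$ and metric subregularity of the KKT mapping. It also gives a region of validity of radius $\sqrt d$.

### 2.2 Smoothed Data

The adversary chooses the functions and $\bar A,\bar b,\bar c$. The data are drawn independently as

$$A=\bar A+\frac{\sigma}{\sqrt d}G,\qquad b\sim\mathcal N(\bar b,\nu^2I),\qquad c\sim\mathcal N(\bar c,\nu^2I),$$

where $G$ has independent standard normal entries.

Call a scalar convex function *$L$-regular* if its subdifferential graph contains two points of $[-L,L]^2$ whose first coordinates differ by at least $1/L$. This excludes equality constraints. For $L\ge2$, it holds for every convex function that is $L$-Lipschitz on $[0,1]$.

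**Assumption 1.** For some $L\ge2$, we have $d/L\le N\le Ld$, $\|\bar A\|\le L$ and $0<\sigma\le L$. In addition, one of the following holds.

- **(P)** Every $h_k$ is $1$-strongly convex, and all $\ell_j,h_k$ are $L$-regular.
- **(D)** Every $\ell_j$ is $1$-smooth, and all conjugates $\ell_j^*,h_k^*$ are $L$-regular.

The substitution

$$(x,p,z,\alpha;\,A,b,c;\,\ell,h)\mapsto(\alpha,z,p,x;\,-A^\top,c,b;\,h^*,\ell^*)\tag{3}$$

preserves the residual and turns (D) into (P). It changes $d$, $L$ and $\sigma$ by factors depending only on $L$. We therefore prove the error bounds under (P).

Throughout, $C$ denotes constants depending only on $L$, unless stated otherwise. We put $K=L(\sqrt L+3)$, so that $\|A\|\le K$ with probability at least $1-e^{-d/2}$.

### 2.3 Graph Topology

There are $n\ge2$ agents on a connected graph. The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph, with spectral gap $\rho=1-\max_{i\ge2}|\lambda_i(W)|>0$.

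The samples are partitioned arbitrarily, possibly after the noise is seen. Agent $i$ holds the sum $f_i$ of its losses. Among the agents, $n'$ hold $g_i=g/n'$ and the others hold $g_i=0$. For general $h_k$ we take $n'=1$. We allow any $n'$, including the usual $n'=n$, when

$$h_k(x)=\tfrac{\chi}{2}x^2+\lambda_0|x|,\qquad \chi\in\{0,1\},\ \lambda_0\ge0.\tag{4}$$

## 3 Method

We analyze the symmetric ADMM iteration of Huang et al. (2026). Put

$$\widetilde W=W\otimes I_d,\qquad B_1=\begin{pmatrix}\widetilde W\\ I\end{pmatrix},\qquad B_2=\begin{pmatrix}I\\ \widetilde W\end{pmatrix},\qquad Q=\beta\big((1+\tau)I-\widetilde W^2\big).$$

Write $\mathbf f(u)=\sum_if_i(u_i)$ and $\mathbf g(v)=\sum_ig_i(v_i)$. Problem (1) is equivalent to minimizing $\mathbf f(u)+\mathbf g(v)$ subject to $B_1u=B_2v$. For fixed $\beta,\tau>0$ and $r\in(0,1)$, DS-ADMM starts at zero and repeats

$$\begin{aligned}
u^+&=\arg\min_{u'}\ \mathbf f(u')-\langle\lambda,B_1u'\rangle+\tfrac\beta2\|B_1u'-B_2v\|^2+\tfrac12\|u'-u\|_Q^2,\\
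\lambda^{1/2}&=\lambda-r\beta(B_1u^+-B_2v),\\
v^+&=\arg\min_{v'}\ \mathbf g(v')+\langle\lambda^{1/2},B_2v'\rangle+\tfrac\beta2\|B_1u^+-B_2v'\|^2+\tfrac12\|v'-v\|_Q^2,\\
\lambda^+&=\lambda^{1/2}-\beta(B_1u^+-B_2v^+).
\end{aligned}$$

One iteration uses two communication rounds, in each of which every agent sends two vectors.

## 4 Convergence Analysis

### 4.1 A Dimension-Free Modulus

**Theorem 1.** Let Assumption 1 hold and let $0<\nu\le1$. With probability at least $1-C\exp(-d\,e^{-C/\nu^2})$, every KKT point with $\|w^*\|\le L\sqrt d$ has modulus

$$\kappa=e^{C/\nu^2}/\sigma^2 .$$

Section 5 verifies the existence and boundedness of $w^*$ in the main applications. The probability bound is informative for large $d$. In moderate dimension, the same argument gives a polynomial bound without any noise in $A$.

**Proposition 1.** Let the functions and dimensions satisfy Assumption 1. Fix $A$ with $\|A\|\le K$, and let $0<\nu,\pi_0\le1$. With probability at least $1-\pi_0$ over $(b,c)$, every KKT point with $\|w^*\|\le L\sqrt d$ has modulus $(2d/(\nu\pi_0))^C$.

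Both statements are proved in Appendices A–C.

### 4.2 Perturbing Only the Features

For piecewise smooth losses, the noise in $A$ can replace the noise in the offsets. The proof is in Appendix D.

**Theorem 2.** Let Assumption 1(P) hold with $h_k(x)=x^2/2$. Let $b=0$ and let $c$ be deterministic. Suppose that:

1. Each $\ell_j$ has at most $L$ breakpoints. On each open interval that they determine, $\ell_j$ is either identically $+\infty$ or has an $L$-Lipschitz derivative.
2. At most $d/4$ losses have a breakpoint in $(-1/L,1/L)$.

Then there are $\kappa$ and $C'$, depending only on $L$ and $\sigma$, such that with probability at least $1-C'e^{-d/C'}$ every KKT point with $\|w^*\|\le L\sqrt d$ has modulus $\kappa$.

### 4.3 Linear Convergence of DS-ADMM

**Theorem 3.** Suppose that the losses are real-valued, $\|A\|\le K$, and a KKT point with $\|w^*\|\le L\sqrt d$ has modulus $\kappa$. Let $\Xi=\sqrt n+1/\rho$. Then, for every $t\ge0$,

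$$\frac1d\sum_{i=1}^n\|u_i^{(t)}-x^*\|^2\le C\,\Xi^2\exp\Big(-\frac{t}{C\kappa^2\Xi^4}\Big),$$

where $C$ depends only on $L,\beta,\tau,r$.

The proof is in Appendix E. The algorithm needs no knowledge of $\kappa$, $\sigma$ or $\nu$.

### 4.4 Sharpness

**Theorem 4.** Let $N=2d$, $\bar A=\binom{I}{0}$, $\bar b=0$, $\bar c=0$, $\ell_j=|\cdot|$ and $h_k(x)=x^2/2$. There is an absolute constant $c_0>0$ with the following property. For each fixed $\sigma=\nu\in(0,c_0]$, with probability tending to one as $d\to\infty$, every modulus of a KKT point is at least $e^{c_0/\nu^2}$.

The proof is in Appendix F. Thus, for $\sigma=\nu$ and $L$ a sufficiently large constant, the best possible modulus in Theorem 1 is $\exp(\Theta(\nu^{-2}))$.

## 5 Applications

**General Lipschitz Losses.** Assume (P), $L$-Lipschitz losses and $\|\bar b\|,\|\bar c\|\le L\sqrt d$. A KKT point exists by strong convexity and the sum rule. It satisfies

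$$\|\alpha\|\le L\sqrt N,\qquad p=c-A^\top\alpha,\qquad |x_k|\le|p_k|+2L,\qquad z=Ax+b.$$

The bound on $x_k$ holds because $(h_k^*)'$ is $1$-Lipschitz and its graph meets $[-L,L]^2$. Hence $\|w^*\|\le C\sqrt d$ except with probability $Ce^{-d/2}$, and Theorem 1 applies with a larger $L$. This covers, for example, quantile regression with an elastic net.

**SVM Classification.** Take $\ell_j(z)=(1-z)_+$, $h_k(x)=x^2/2$ and $b=c=0$, with fixed labels absorbed into the rows. The bound just proved holds, and the only breakpoint is $1$. So Theorem 2 applies.

**Lasso Regression.** Consider $\frac12\|Ax-y\|^2+\lambda_0\|x\|_1$ with $1/L\le\lambda_0\le L$. Let $y=Ax^\circ+e$ for fixed vectors with $\|x^\circ\|_\infty\le L$ and $\|e\|\le L\sqrt d$. Translate $x$ by $x^\circ$ and apply (3). This gives the form required in Theorem 2, with breakpoints $\pm\lambda_0$.

It remains to bound the solution. Comparison with $x=0$ gives $\|Ax^*\|\le C\sqrt d$ and $\|x^*\|_1\le Cd$. Let $J$ index the $\min\{d,\lfloor N/2\rfloor\}$ largest coordinates of $x^*$ in absolute value. Then $\|x^*_{J^c}\|\le C\sqrt d$. Apply Lemma 6 to $A^\top$, with $S=\emptyset$ and $m=\lfloor N/16\rfloor$, and take a union bound. Except with exponentially small probability, every set of at most $N/2$ columns has least singular value at least $\sigma/C$. Hence $\|x_J^*\|\le C\sqrt d/\sigma$, and so $\|w^*\|\le C\sqrt d/\sigma$. Theorem 2 now applies with $L$ enlarged in terms of $L$ and $\sigma$.

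**Corollary 1.** Consider either SVM or Lasso, with only the features perturbed. There is $C'=C'(L,\sigma,\beta,\tau,r)$ such that the following holds with probability at least $1-C'e^{-d/C'}$. For all connected graphs, all partitions and all $\varepsilon\in(0,1)$, every agent has $\|u_i-x^*\|\le\varepsilon\sqrt d$ after

$$C'\,\Xi^4\log(\Xi/\varepsilon)$$

communication rounds of DS-ADMM.

## 6 Conclusion

For smoothed generalized linear problems, metric subregularity can be proved with a dimension-free modulus. This turns the eventual linear convergence of DS-ADMM into a communication bound, and it shows that the polynomial dependence on $1/\varepsilon$ in the worst case does not survive a fixed amount of noise.

The constants are large. Theorem 4 shows that this is necessary in Theorem 1. We do not claim that the constant in Theorem 2 or the exponents in Theorem 3 are optimal. Nonseparable regularizers, and problems with neither smoothness nor strong convexity, are not covered.

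# Appendix

## A A Deterministic Error Bound

The graph $\{(z,\alpha)\}$ of a scalar subdifferential is a curve parametrized by $z+\alpha\in\mathbb R$. Both coordinates are nondecreasing and $1$-Lipschitz in this parameter. They define measures $dz$ and $d\alpha$ on the curve, with $dz(\{z\in E\})\le|E|$ and $d\alpha(\{\alpha\in E\})\le|E|$.

Call a graph point $(z,\alpha)$ *$\eta$-calm* if $|\alpha'-\alpha|\le|z'-z|/\eta$ for all graph points $(z',\alpha')$ with $|z'-z|<\eta$.

**Lemma 1.** For $\Lambda\ge1$ and $\eta>0$, there is an open set $E$ with $|E|\le8\eta\Lambda$ such that every graph point with $|\alpha|\le\Lambda$ and $z\notin E$ is $\eta$-calm.

*Proof.* Restrict $d\alpha$ to $\{|\alpha|\le2\Lambda\}$, and let $\omega$ be its image under $z$. The mass of $\omega$ is at most $4\Lambda$. Let $E$ be the union of all open intervals $I$ with $\omega(I)>|I|/\eta$. Any compact subset of $E$ has a finite cover by such intervals with overlap at most two. Hence $|E|\le8\eta\Lambda$.

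Suppose that $|\alpha|\le\Lambda$ and $(z',\alpha')$ violates calmness. The closed interval between $z$ and $z'$ has $\omega$-measure at least $\min\{|\alpha'-\alpha|,1\}>|z'-z|/\eta$. Enlarging it slightly shows that $z\in E$. ∎

Write $s_{\min}(M)=\min_{\|y\|=1}\|M^\top y\|$, with value $+\infty$ if $M$ has no rows.

**Lemma 2.** Assume (P) and $\|A\|\le K$. Let $w^*$ be a KKT point, $T\subseteq[N]$, $U\subseteq[d]$, $\eta,s\in(0,1]$ and $m>0$. Suppose that:

1. $(z_j^*,\alpha_j^*)$ is $\eta$-calm for $j\notin T$, and $(x_k^*,p_k^*)$ is $\eta$-calm for $k\in U$.
2. $s_{\min}(A_{T\cup I,\,U\setminus J})\ge s$ whenever $|I|+|J|\le m$.

Then $w^*$ has modulus $\kappa=C\eta^{-2}(s^{-2}+d/m)$.

*Proof.* Fix $w\in\Gamma$. Let hats denote differences from $w^*$, and put $\Phi(\hat w)=(e_1,e_2)$ and $\varrho=\operatorname{res}(w)$. Monotonicity gives

$$\|\hat x\|^2\le\langle\hat x,\hat p\rangle+\langle\hat z,\hat\alpha\rangle=\langle\hat x,e_2\rangle+\langle\hat\alpha,e_1\rangle\le\varrho\|\hat w\|.$$

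Since $\hat z=A\hat x+e_1$ and $\varrho\le C\|\hat w\|$, we obtain

$$P^2:=\|\hat x\|^2+\|\hat z\|^2+\varrho^2\le C\varrho\|\hat w\|.\tag{5}$$

*Case $\|\hat w\|\le\sqrt d$.* If $P^2>m\eta^2$, then (5) gives $\|\hat w\|\le Cd\varrho/(m\eta^2)$.

Otherwise the sets $I=\{j:|\hat z_j|\ge\eta\}$ and $J=\{k:|\hat x_k|\ge\eta\}$ satisfy $|I|+|J|\le m$. Put $T'=T\cup I$ and $U'=U\setminus J$. Calmness gives $\|\hat\alpha_{T'^c}\|\le P/\eta$ and $\|\hat p_{U'}\|\le P/\eta$. The $U'$-coordinates of $\hat p+A^\top\hat\alpha=e_2$ then give $s\|\hat\alpha_{T'}\|\le CP/\eta$. Also $\|\hat p\|\le\varrho+K\|\hat\alpha\|$. Thus $\|\hat w\|\le CP/(\eta s)$, and (5) yields $\|\hat w\|\le C\varrho/(\eta s)^2$.

*Case $\|\hat w\|>\sqrt d$.* For $\zeta=(x,\alpha)$, the operator

$$\mathcal T\zeta=(\partial h(x)+A^\top\alpha-c,\ \partial\ell^*(\alpha)-Ax-b)$$

is maximal monotone, where the subdifferentials act coordinatewise. Points of $\Gamma$ correspond affinely to pairs $(\zeta,e)$ with $e\in\mathcal T\zeta$, and the residual is $\|e\|$. Let $(\zeta,e)$ correspond to $w$. For $\epsilon>0$ and $\theta\in[0,1]$, set

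$$\bar\zeta_\theta=(1-\theta)\zeta^*+\theta\zeta,\qquad \zeta_\theta=(\mathcal T+\epsilon I)^{-1}(\theta e+\epsilon\bar\zeta_\theta),\qquad e_\theta=\theta e+\epsilon(\bar\zeta_\theta-\zeta_\theta).$$

The pairs $(\zeta_\theta,e_\theta)$ form a continuous path in $\Gamma$ from $w^*$ to $w$. At a point of this path at distance $\sqrt d$ from $w^*$, the first case gives

$$\sqrt d\le\kappa\big(\varrho+\epsilon(\sqrt d+\|\hat w\|)\big).$$

Let $\epsilon\to0$. ∎

## B The Law of the KKT Point

### B.1 A Determinantal Representation

Assume (P). Parametrize the $j$th loss curve by $z_j+\alpha_j$ and the $k$th regularizer curve by $p_k$. By strong convexity, both $x_k$ and $q_k:=p_k-x_k$ are nondecreasing and $1$-Lipschitz in $p_k$.

For $S\subseteq[N]$ and $R\subseteq[d]$, define

$$\omega_{S,R}=\bigotimes_{j\in S}d\alpha_j\bigotimes_{j\notin S}dz_j\bigotimes_{k\in R}dx_k\bigotimes_{k\notin R}dq_k,\qquad D(S,R)=\det(A_{SR}A_{SR}^\top),$$

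with $D(\emptyset,R)=1$. Let $\varphi$ be the density of $(b,c)$. Define a measure on triples $(w,S,R)$ by

$$\mu_A(dw,S,R)=\varphi(\Phi(w))\,D(S,R)\,\omega_{S,R}(dw).$$

We call the indices $j\in S$ and $k\notin R$ *pins*. For SVM they are the active kinks. The number $\Delta=|R|-|S|$ equals $d$ minus the number of pins, and it is nonnegative whenever $D(S,R)>0$.

**Lemma 3.** For fixed $A$, there is almost surely at most one KKT point. Its law, restricted to the event that it exists, is the $w$-marginal of $\mu_A$. In particular, $\mu_A$ has mass at most one.

*Proof.* In the curve parameters, $\Phi$ is a Lipschitz map of $\mathbb R^{N+d}$ to itself. Almost everywhere, its Jacobian matrix has columns

$$z_j'\,(e_j,0)+\alpha_j'\,(0,a_j),\qquad x_k'\,(-Ae_k,e_k)+q_k'\,(0,e_k),$$

where $e_j,e_k$ are coordinate vectors. Expand the determinant multilinearly. The term that selects $\alpha_j'$ on $S$ and $x_k'$ on $R$ has coefficient

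$$\det\begin{pmatrix}0&-A_{SR}\\A_{SR}^\top&I\end{pmatrix}=D(S,R)\ge0.$$

By the area formula, almost every fibre of $\Phi$ is countable. Fibres are also convex, since zero sets of maximal monotone operators are convex. So almost every fibre has at most one point. The area formula with weight $\varphi$ now gives the claim. ∎

We will use the following consequence. Freeze the graph points with indices in $I\subseteq[N]$ and $J\subseteq[d]$. The remaining variables form a system of the same type, with shifted means. Each Gaussian density factor belonging to a frozen index is at most $1/\nu$. Applying Lemma 3 to the smaller system gives

$$\sum_{S\subseteq I^c,\ R\subseteq J^c}\int\varphi(\Phi(w))\,D(S,R)\,\omega_{S,R}(dw_{\rm rest})\le\nu^{-|I|-|J|},\tag{6}$$

where only the unfrozen variables are integrated.

### B.2 A Fixed Fraction of Directions Is Free

**Lemma 4.** Let $\|A\|\le K$. There is $\delta=e^{-C/\nu^2}\le1/(48L)$ such that, with $m=\lfloor\delta d\rfloor$,

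$$\mu_A\big(\|w\|\le L\sqrt d,\ \Delta\le12m\big)\le2\cdot2^{-m}.$$

*Proof.* Put $e(w)=\Phi(w)-(\bar b,\bar c)$ and $\mathcal E(w)=\|w\|^2+\|e(w)\|^2$. By Lemma 3 and Gaussian concentration, $\|e(w)\|\le2\sqrt{N+d}$ outside a set of measure $e^{-d/2}$. We may therefore restrict to $\mathcal E\le C_1d$.

Let $\pi(t,H)=\mu_A(\Delta=t,\ \mathcal E\le H)$. We claim that, for $t\le d/2$ and $H\le2C_1d$,

$$\pi(t,H)\le e^{C/\nu^2}\,\frac{t+1}{d}\,\pi(t+1,H+C_2).\tag{7}$$

*Light pins.* For a row or column index $i$, let $w_i\in\mathbb R^2$ be its graph point. View $\Phi$ as a linear map of $w$, and let $\gamma_i\in\mathbb R^2$ be the corresponding block of $\Phi^\top e(w)$. If $\mathcal E\le2C_1d$, then $\sum_i(\|w_i\|^2+\|\gamma_i\|^2)\le Cd$. There are $d-t\ge d/2$ pins. So, for a suitable $C_3$, at least $d/4$ pins satisfy $\|w_i\|^2+\|\gamma_i\|^2\le C_3$. Call these *light*.

*Releasing a pin.* By regularity, the $i$th curve contains an arc $O_i\subseteq[-L,L]^2$ whose $dz_j$-measure, or $dx_k$-measure, is at least $1/L$. To release a light pin, remove $j$ from $S$ or add $k$ to $R$, and move $w_i$ to a point $w_i'\in O_i$. Call the result $(w',S',R')$. It has $\Delta=t+1$, and

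$$\|e(w')\|^2-\|e(w)\|^2=2\langle\gamma_i,w_i'-w_i\rangle+\|\Phi(w'-w)\|^2\le C.$$

Hence, for a suitable $C_2$,

$$\mathcal E(w')\le H+C_2,\qquad\varphi(\Phi(w))\le e^{C_2/\nu^2}\varphi(\Phi(w')).$$

Sum over the light pins, average over $w_i'\in O_i$, and integrate out the old point $w_i$. That point ranges over $\{\|w_i\|^2\le C_3\}$, whose $d\alpha_j$- or $dq_k$-measure is at most $C$. We obtain

$$\frac d4\,\pi(t,H)\le Ce^{C_2/\nu^2}\sum_{|R'|-|S'|=t+1}\ \int_{\mathcal E\le H+C_2}\varphi(\Phi(w'))\,Z(S',R')\,\omega_{S',R'}(dw'),$$

where

$$Z(S',R')=\sum_{j\notin S'}D(S'\cup\{j\},R')+\sum_{k\in R'}D(S',R'\setminus\{k\}).$$

*Few ways back.* If $D(S',R')=0$, then $Z(S',R')=0$. Otherwise, let $\Pi$ be the orthogonal projection onto $\ker A_{S'R'}$, which has rank $t+1$. Then

$$D(S'\cup\{j\},R')=D(S',R')\,\|\Pi(a_j)_{R'}\|^2.$$

So the first sum in $Z$ is at most $K^2(t+1)D(S',R')$. By Cauchy–Binet, the second sum equals $(t+1)D(S',R')$. This proves (7).

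*Iteration.* Put $M=12m$. Choose $\delta$ so small that $MC_2\le C_1d$ and the factor in (7) is at most $1/4$ for $t<2M$. For each $t\le M$, apply (7) $M$ times and use $\pi\le1$. This gives $\pi(t,C_1d)\le4^{-M}$. Finally, $(M+1)4^{-M}+e^{-d/2}\le2\cdot2^{-m}$. ∎

### B.3 Unpinned Coordinates Avoid Small Sets

**Lemma 5.** Let $\|A\|\le K$ and let $m$ be an integer with $1\le m\le\min\{N,d\}$. Let $E_j,E_k'\subseteq\mathbb R$ be Borel sets of measure at most $\epsilon$. Within $\{\|w\|\le L\sqrt d\}$, each of the events

$$\#\{j\notin S:z_j\in E_j\}\ge m,\qquad\#\{k\in R:x_k\in E_k'\}\ge m$$

has $\mu_A$-measure at most $\big(C\epsilon\,\nu^{-2}(d/m)^3\big)^m$.

*Proof.* For the first event, choose the $m$ rows, freeze them and apply (6). The bound is $\binom Nm(\epsilon/\nu)^m$.

For the second event, fix the set $J\subseteq R$ of $m$ columns. We first show that

$$D(S,R)\le\sum_{I\subseteq S,\ |I|\le m}K^{2|I|}D(S\setminus I,R\setminus J).\tag{8}$$

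Let $M=A_{S,R\setminus J}A_{S,R\setminus J}^\top$. Then $A_{SR}A_{SR}^\top\preceq M+K^2\Pi$ for an orthogonal projection $\Pi$ of rank at most $m$. Expand $\det(M+K^2\Pi)$ in an orthonormal eigenbasis of $\Pi$. It is at most $\sum_{i\le m}K^{2i}\mathsf e_{|S|-i}(M)$, where $\mathsf e_l(M)$ is the sum of the principal minors of order $l$. This sum does not depend on the basis, which gives (8).

For each $I$ in (8), freeze $I$ and $J$ and apply (6). Integration over $x_J$ contributes at most $\epsilon^m$. Integration over $\|\alpha_I\|\le L\sqrt d$ contributes at most

$$\int_{\mathbb R^I}e^{m(1-\|\alpha_I\|^2/(L^2d))}\,d\alpha_I\le(Cd/m)^m.$$

There are at most $(Cd/m)^m$ choices for each of $I$ and $J$. Multiplying these bounds proves the claim. ∎

### B.4 Singular Values under the Determinantal Weight

**Lemma 6.** Let $A=A'+\gamma G$, with $A'$ deterministic. Fix sets $S,R,T,U$ and an integer $m\ge1$ with $|U|-|T|\ge8m$. Then

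$$\mathbb E\big[D(S,R)\,\mathbf 1\{s_{\min}(A_{TU})\le s\}\big]\le2\Big(\frac{s^2d}{m^2\gamma^2}\Big)^m\,\mathbb E\,D(S,R).$$

*Proof.* Assume $T\ne\emptyset$. Write $D=D(S,R)$ and $M=A_{TU}A_{TU}^\top$, which is almost surely invertible.

Fix a unit vector $y$ supported on $T$, and condition on $(I-yy^\top)G$. The remaining randomness is the standard Gaussian vector $G^\top y$. The quantity $1/(y^\top M^{-1}y)$ is the squared distance from $A_{TU}^\top y$ to the fixed subspace $\{A_{TU}^\top y':y'\perp y\}$. That subspace has codimension at least $8m$ in $\mathbb R^U$. So the squared distance stochastically dominates $\gamma^2\chi^2_{8m}$, and conditionally

$$\mathbb E(y^\top M^{-1}y)^{2m}\le\gamma^{-4m}\prod_{i=1}^{2m}(8m-2i)^{-1}\le(4m\gamma^2)^{-2m}.$$

By Cauchy–Binet, $D$ is a sum of squared minors. Each minor is affine in $G^\top y$, because this vector enters $A$ through a rank-one term. An affine function $X$ of a Gaussian vector satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Minkowski's inequality therefore gives $(\mathbb ED^2)^{1/2}\le\sqrt3\,\mathbb ED$, conditionally. Apply Cauchy–Schwarz and remove the conditioning:

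$$\mathbb E\big[D\,(y^\top M^{-1}y)^m\big]\le\sqrt3\,(4m\gamma^2)^{-m}\,\mathbb ED.$$

Now let $y$ be an independent standard Gaussian vector in $\mathbb R^T$. Projecting it onto a top eigenvector of $M^{-1}$ gives

$$\mathbb E_y(y^\top M^{-1}y)^m\ge(2m-1)!!\,\|M^{-1}\|^m\ge(m/e)^m\|M^{-1}\|^m.$$

Also $\mathbb E\|y\|^{2m}\le(|T|+2m)^m\le d^m$. By homogeneity,

$$\mathbb E\big[D\,\|M^{-1}\|^m\big]\le2\big(d/(m^2\gamma^2)\big)^m\,\mathbb ED.$$

Markov's inequality finishes the proof. ∎

## C Proof of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Take $\delta$ and $m$ from Lemma 4. We may assume $m\ge1$, since otherwise the probability bound is vacuous. Put $\epsilon=\nu^2\delta^3/C$ with $C$ large.

**Counting.** Fix $A$ with $\|A\|\le K$ and any Borel sets $E_j,E_k'$ of measure at most $\epsilon$. By Lemmas 4 and 5, outside a set of $\mu_A$-measure $C2^{-m}$, every triple with $\|w\|\le L\sqrt d$ satisfies

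$$|R|-|S|>12m,\qquad\#\{j\notin S:z_j\in E_j\}<m,\qquad\#\{k\in R:x_k\in E_k'\}<m.\tag{9}$$

Let $\Lambda=L\sqrt{d/m}$ and $\eta=\epsilon/(8\Lambda)$. Take $E_j$ and $E_k'$ from Lemma 1, applied to $\ell_j$ and $h_k$. Define

$$T=S\cup\{j:z_j\in E_j\text{ or }|\alpha_j|>\Lambda\},\qquad U=R\setminus\{k:x_k\in E_k'\text{ or }|p_k|>\Lambda\}.$$

At most $m$ coordinates of $w$ exceed $\Lambda$ in absolute value. Thus (9) gives $|U|-|T|\ge9m$. Condition 1 of Lemma 2 holds by construction.

**Singular values.** Consider the joint measure $\mathbb P(dA)\,\mu_A(dw,S,R)$, which has mass at most one. Fix $(w,S,R)$ with $\|w\|\le L\sqrt d$ and $|U|-|T|\ge9m$. This also fixes $T$ and $U$. As a function of $A$, the density is proportional to

$$D(S,R)\exp\Big(-\frac{d\,\|A-\bar A\|_F^2}{2\sigma^2}-\frac{\|z-Ax-\bar b\|^2+\|p+A^\top\alpha-\bar c\|^2}{2\nu^2}\Big).$$

The exponential factor defines a Gaussian law whose precision matrix is at most $\gamma^{-2}I$, where $\gamma^{-2}=d(\sigma^{-2}+L^2\nu^{-2})$. Such a law is a mixture of laws $A'+\gamma G$, so Lemma 6 applies to it.

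There are at most $(C/\delta)^m$ pairs $(I,J)$ with $|I|+|J|\le m$. Each satisfies $|U\setminus J|-|T\cup I|\ge8m$. Sum Lemma 6 over these pairs and integrate over $(w,S,R)$. Among the triples under consideration, condition 2 of Lemma 2 fails on a set of joint measure at most

$$2\Big(\frac{Cs^2}{\sigma^2\nu^2\delta^3}\Big)^m.$$

This is at most $2\cdot2^{-m}$ for $s=\sigma\nu\delta^2/C$.

**Conclusion.** Add the probability that $\|A\|>K$. By Lemmas 2 and 3, except with probability $C2^{-m}$, any KKT point with $\|w^*\|\le L\sqrt d$ has modulus

$$C\eta^{-2}(s^{-2}+d/m)\le e^{C/\nu^2}/\sigma^2.\qquad∎$$

*Proof of Proposition 1.* Take $\Lambda=L\sqrt d$, $\epsilon=\pi_0\nu^2/(Cd^3)$ and $\eta=\epsilon/(8\Lambda)$. Apply Lemma 1, and Lemma 5 with $m=1$. Within $\{\|w\|\le L\sqrt d\}$ and outside measure $\pi_0/2$, all unpinned coordinates are $\eta$-calm.

When $D(S,R)>0$, we have

$$D(S,R)\operatorname{tr}(A_{SR}A_{SR}^\top)^{-1}=\sum_{j\in S}D(S\setminus\{j\},R).$$

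By (6) with $I=\{j\}$, the $\mu_A$-integral of this trace over $\{\|w\|\le L\sqrt d\}$ is at most $2LN\sqrt d/\nu$. Markov's inequality gives $s_{\min}(A_{SR})^2\ge\pi_0\nu/(4LN\sqrt d)$ outside measure $\pi_0/2$. Now apply Lemma 2 with $T=S$, $U=R$ and $m=1/2$. ∎

## D Proof of Theorem 2

We may assume that $d$ is large in terms of $L$ and $\sigma$. Below we choose $\nu=\nu(L,\sigma)$ and $L'=L'(L)$. Let $\delta,m,\epsilon$ be the quantities of Appendix C for $(L',\nu)$, and put $\eta=\min\{\epsilon/(4L),1/(2L)\}$.

Let $w$ be a KKT point with $\|w\|\le L\sqrt d$. Let $T$ be the set of rows for which $z_j$ is within $\eta$ of a breakpoint. We first show that the event $|T|>d-11m$ is exponentially unlikely.

**Step 1: a direction correlated with $x$.** On this event, at least $d/4$ rows have $|z_j|\ge1/(2L)$. If $\|A\|\le K$, then $z=Ax$ gives $\|x\|\ge3c_1\sqrt d$, where $c_1=1/(12LK)$.

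Split the noise as $A=A_0+F$, where $F=\sigma'G'/\sqrt d$ is independent of $A_0$ and $0<\sigma'\le\min\{\sigma,1\}$. Let $(x_0,\alpha_0)$ solve the strongly monotone system

$$x_0+A_0^\top\alpha_0=c,\qquad A_0x_0-\sigma'\alpha_0\in\partial\ell^*(\alpha_0).$$

Monotonicity of $\partial\ell^*$ gives

$$\|x-x_0\|^2+\sigma'\|\alpha-\alpha_0\|^2\le-\langle x-x_0,F^\top\alpha\rangle+\langle\alpha-\alpha_0,Fx+\sigma'\alpha\rangle.$$

Except with probability $e^{-d/2}$, we have $\|F\|\le C\sigma'$, and hence $\|x-x_0\|^2\le C\sigma'd$. Choose $\sigma'$ so that this is at most $c_1^2d$.

The unit vector $v=x_0/\|x_0\|$, chosen arbitrarily if $x_0=0$, depends only on $A_0$. On our event, $\theta:=\langle v,x\rangle/\sqrt d$ lies in $[c_1,L]$.

**Step 2: the noise along $v$ acts as an offset.** Put $B=A(I-vv^\top)$ and $y(\theta')=Bc+\theta'\sqrt d\,Av$. The KKT equations give $z+BB^\top\alpha=y(\theta)$.

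For each $\theta'$, let $(z(\theta'),\alpha(\theta'))$ be the unique solution of

$$z'+BB^\top\alpha'=y(\theta'),\qquad z'\in\partial\ell^*(\alpha')+d^{-2}\alpha'.$$

This replaces each loss by a Moreau envelope, which is $2L$-regular. Monotonicity gives

$$\|B^\top(\alpha-\alpha(\theta))\|^2\le d^{-2}\langle\alpha(\theta),\alpha-\alpha(\theta)\rangle.$$

Therefore $\|\alpha(\theta)\|\le\|\alpha\|$ and $\|z-z(\theta)\|\le C/\sqrt d$.

The maps $\alpha(\cdot)$ and $z(\cdot)$ are $Cd^{5/2}$-Lipschitz. Fix a grid of spacing at most $d^{-3}$ in $[c_1,L]$, with at most $Cd^3$ points. At the grid point $\theta'$ nearest to $\theta$, we have $\|z(\theta')-z\|\le\eta$ and $\|\alpha(\theta')\|\le2L\sqrt d$.

Let $E_j$ be the closed $2\eta$-neighbourhood of the breakpoints of $\ell_j$. Then $|E_j|\le\epsilon$, and more than $d-11m$ rows have $z_j(\theta')\in E_j$.

**Step 3: applying the count.** Fix a grid point, and condition on $A_0$ and $B$, with $\|B\|\le K$. Then $y(\theta')$ is Gaussian with covariance $(\theta'\sigma')^2I$. For $\nu=c_1\sigma'/\sqrt{1+K^2}$, this covariance dominates $\nu^2(I+BB^\top)$. So we can realize

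$$y(\theta')=b'+Bc',$$

where, conditionally on a random mean $\bar b'$, the vectors $b'\sim\mathcal N(\bar b',\nu^2I)$ and $c'\sim\mathcal N(0,\nu^2I)$ are independent.

With $x'=c'-B^\top\alpha(\theta')$, the point $(x',x',z(\theta'),\alpha(\theta'))$ is a KKT point for $(B,b',c')$ and the enveloped losses. On our event its norm is at most $L'\sqrt d$, for a suitable $L'\ge2L$, unless $\|c'\|>2\sqrt d$.

By (9), except with probability $C2^{-m}$, such a point has at most $|S|+m\le d-11m$ rows with $z_j\in E_j$. A union bound over the grid shows that $|T|\le d-11m$ except with probability $Cd^32^{-m}$.

**Step 4: conclusion.** All rows outside $T$, and all columns, are $\eta$-calm. Apply Lemma 6 with $S=\emptyset$, $U=[d]$ and $\gamma=\sigma/\sqrt d$. Take a union bound over the at most $2^N$ row sets of size at most $d-8m$. For a sufficiently small $s=s(L,\sigma)$, all of them have $s_{\min}\ge s$ except with probability $2\cdot2^{-m}$. Lemma 2 completes the proof. ∎

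## E Proof of Theorem 3

Here constants may also depend on $\beta,\tau,r$. Let $\Omega^*$ be the KKT set of the network problem, and put $\mathcal B=(B_1,-B_2)$. Each eigenvalue $\omega$ of $W$ contributes the singular values $1\pm\omega$ to $\mathcal B$. Hence $\ker\mathcal B=\{(\mathbf 1\otimes x,\mathbf 1\otimes x)\}$, and the nonzero singular values lie in $[\rho,2]$.

**Step 1: lifting the error bound.** Let $\theta=(u,v,\lambda)$, $\xi\in\partial\mathbf f(u)$ and $\psi\in\partial\mathbf g(v)$. Define the network residual $\varrho$ by

$$\varrho^2=\|(\xi,\psi)-\mathcal B^\top\lambda\|^2+\|\mathcal B(u,v)\|^2.$$

There is $\bar x$ with $\|(u,v)-(\mathbf 1\otimes\bar x,\mathbf 1\otimes\bar x)\|\le\varrho/\rho$. Also $\|\sum_i(\xi_i+\psi_i)\|\le\sqrt{2n}\,\varrho$.

We build a point $w\in\Gamma$. For a row $j$ held by agent $i$, put $z_j=a_j^\top u_i+b_j$. By the chain rule, $\xi_i=\sum_j\alpha_ja_j$ over these rows, with $\alpha_j\in\partial\ell_j(z_j)$.

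Put $p=c+\sum_i\psi_i$. This is an average of elements of the sets $\partial h(v_i)$. Each scalar graph is a connected monotone curve, so there is $x_k$ between $\min_iv_{ik}$ and $\max_iv_{ik}$ with $p_k\in\partial h_k(x_k)$. It follows that

$$\|x-\bar x\|\le\varrho/\rho,\qquad\operatorname{res}(w)\le C\,\Xi\varrho.$$

Next we build a point of $\Omega^*$. Define $\xi^*$ from $\alpha^*$ as above, so that $\|\xi-\xi^*\|\le K\|w-w^*\|$. We claim that there are $\psi_i^*\in\partial g_i(x^*)$ with

$$\sum_i\psi_i^*=p^*-c,\qquad\|\psi-\psi^*\|\le C(\|w-w^*\|+\varrho/\rho).$$

For $n'=1$ this is immediate. In case (4), each holder of the regularizer has $n'\psi_i+c=\chi v_i+q_i$ with $q_i\in[-\lambda_0,\lambda_0]^d$. For each $k$, move all the numbers $q_{ik}$ in the same direction within this interval until their mean is $p_k^*-\chi x_k^*$. Their total displacement is $n'$ times the change of the mean. If $x_k^*\ne0$, they all end at $\lambda_0\operatorname{sign}x_k^*$. Calling the result $q_i^*$, the vectors $\psi_i^*=(\chi x^*+q_i^*-c)/n'$ satisfy the claim.

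Since $\sum_i(\xi_i^*+\psi_i^*)=0$, the vector $(\xi^*,\psi^*)$ lies in the range of $\mathcal B^\top$. Taking its preimage nearest to $\lambda$ gives a point of $\Omega^*$, and

$$\operatorname{dist}(\theta,\Omega^*)\le C\,\Xi\,(\|w-w^*\|+\varrho/\rho).$$

If $\operatorname{res}(w)<\sqrt d/\kappa$, then (2) gives

$$\operatorname{dist}(\theta,\Omega^*)\le C\kappa\,\Xi^2\varrho.\tag{10}$$

Otherwise $\varrho\ge\sqrt d/(C\kappa\Xi)$, and (10) still holds whenever $\operatorname{dist}(\theta,\Omega^*)\le C\Xi\sqrt d$.

The initial point lies in this region. Indeed, choose $\psi_i^*=-A^\top\alpha^*/n'$ for the holders and take the least-norm multiplier. This gives $\operatorname{dist}(0,\Omega^*)\le C\Xi\sqrt d$.

**Step 2: descent.** Put $e=\beta(B_1u^+-B_2v)$ and $y=\lambda-\beta B_2v$. The updates give

$$B_1^\top(\lambda-e)+Q(u-u^+)\in\partial\mathbf f(u^+),\qquad-B_2^\top\lambda^++Q(v-v^+)\in\partial\mathbf g(v^+),\tag{11}$$

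and $y^+=y-(1+r)e$. Define

$$V(\theta)=\|u\|_Q^2+\|v\|_Q^2+\frac{\|\lambda+\beta B_2v\|^2}{2\beta}+\frac{1-r}{1+r}\cdot\frac{\|\lambda-\beta B_2v\|^2}{2\beta}.$$

Since $Q\succeq\beta\tau I$, we have $\|\theta\|^2/C\le V(\theta)\le C\|\theta\|^2$.

Translate any point of $\Omega^*$ to the origin. Monotonicity and (11) give

$$X:=\langle B_1u^+,\lambda-e\rangle-\langle B_2v^+,\lambda^+\rangle+\langle u^+,Q(u-u^+)\rangle+\langle v^+,Q(v-v^+)\rangle\ge0.$$

By polarization,

$$4\beta\langle B_1u^+,\lambda-e\rangle=\|\lambda+\beta B_2v\|^2-\|y-2e\|^2,$$

$$4\beta\langle B_2v^+,\lambda^+\rangle=\|\lambda^++\beta B_2v^+\|^2-\|y^+\|^2.$$

Substituting $y^+=y-(1+r)e$ and expanding yields

$$V(\theta)-V(\theta^+)=2X+\|u-u^+\|_Q^2+\|v-v^+\|_Q^2+\frac{1-r}\beta\|e\|^2.$$

In particular, all iterates satisfy $\operatorname{dist}(\theta,\Omega^*)\le C\Xi\sqrt d$.

By (11), the residual at $\theta^+$ is at most $C(\|u-u^+\|+\|v-v^+\|+\|e\|)$. Let $\operatorname{dist}_V$ denote distance in the norm $\sqrt V$. Combining the descent identity with (10) gives

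$$\Big(1+\frac1{C\kappa^2\Xi^4}\Big)\operatorname{dist}_V^2(\theta^+,\Omega^*)\le\operatorname{dist}_V^2(\theta,\Omega^*).$$

Every point of $\Omega^*$ has $u=\mathbf 1\otimes x^*$, by Step 1 with $\varrho=0$. Iterating the last inequality proves the theorem. ∎

## F Proof of Theorem 4

We construct two points of $\Gamma$ that are far apart relative to their residuals. Split $A$, $b$, $z$ and $\alpha$ into two blocks of $d$ rows. For small $\nu$, with probability tending to one,

$$\|A_1\|,\|A_1^{-1}\|\le2,\qquad\|A_2\|\le3\nu,\qquad\|b_1\|,\|c\|\le2\nu\sqrt d.$$

Put $x=p=-A_1^{-1}b_1$ and $y=A_2x+b_2$. Then $\|x\|\le4\nu\sqrt d$. Given $x$, the $y_j$ are i.i.d. centered Gaussians with variance in $[\nu^2,2\nu^2]$.

For $t\in[0,1]$, define $w^t\in\Gamma$ with these $x,p$ as follows. Set

$$z_1=0,\qquad z_{2,j}=y_j\mathbf 1\{|y_j|>t\nu\},\qquad\alpha_{2,j}=\operatorname{sign}z_{2,j},$$

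with $\operatorname{sign}0=0$. Let $\alpha_1$ be the coordinatewise projection onto $[-1,1]$ of

$$\tilde\alpha=A_1^{-\top}(c-x-A_2^\top\alpha_2).$$

Then $\|\tilde\alpha\|\le18\nu\sqrt d$. With $k_t=\#\{j:|y_j|\le t\nu\}$, we have

$$\operatorname{res}(w^t)\le t\nu\sqrt{k_t}+2\|\alpha_1-\tilde\alpha\|.$$

For any orthogonal $O$, the law of the data is invariant under

$$(A_1,A_2,b_1,b_2,c)\mapsto(OA_1O^\top,A_2O^\top,Ob_1,b_2,Oc).$$

This map fixes $y$ and sends $\tilde\alpha$ to $O\tilde\alpha$. So the direction of $\tilde\alpha$ is uniform on the sphere. For fixed $t$, the law of large numbers gives

$$\frac1d\|\alpha_1-\tilde\alpha\|^2\le\mathbb E(18\nu|Z|-1)_+^2+o_{\mathbb P}(1),\qquad Z\sim\mathcal N(0,1).$$

Put $\vartheta=e^{-c_2/\nu^2}$ for a small absolute constant $c_2>0$. By the Gaussian tail bound, $2\|\alpha_1-\tilde\alpha\|\le\vartheta^3\sqrt d$ with probability tending to one.

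Apply this with $t=0$ and with $t=\vartheta^2$. For the latter value, $td/4\le k_t\le td$ with probability tending to one. Both points then have residual at most $2\vartheta^3\sqrt d$, while

$$\|w^0-w^t\|\ge\sqrt{k_t}\ge\vartheta\sqrt d/2.$$

One of them is at distance at least $\vartheta\sqrt d/4$ from $w^*$. Inequality (2) therefore forces $\kappa\ge1/(8\vartheta^2)$. This is at least $e^{c_0/\nu^2}$ for all $\nu\le c_0$, if $c_0$ is small enough. ∎
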